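\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\dft}{def}

\title{Limits of Scalable Robust Matrix Factorization:\\
High Accuracy Is Hard with Gaussian Factors,\\
Random Sampling and Tiny Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust matrix factorization (RMF) fits a low-rank matrix under the $\ell_1$-loss or another concave loss. The RMFNL algorithm of Yao and Kwok exploits data sparsity, but it guarantees only a sublinear rate on each convex surrogate, and only critical points overall. We show that there are barriers to improving either guarantee, even when the factors are Gaussian, the observed positions are random, and each entry of the $n\times n$ data matrix is within $n^{-c}$ of the product of the factors. Only this tiny noise is adversarial. Fix any rank $r\ge2$ and any smooth, concave, strictly increasing loss. Take between $C_0\log n$ and $n^{o(1)}$ observations per row, and regularization $O(1/n)$. Then minimizing a single surrogate to inverse-polynomial accuracy has the same time exponent as general sparse linear programming. Minimizing the RMF objective to inverse-polynomial accuracy is NP-hard under randomized reductions. At rank one, in contrast, the surrogate can be minimized in almost-linear time.
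\end{abstract}

\section{Introduction}

Low-rank factorization is a standard way to fill in a partially observed matrix, such as a table of ratings or of tracked image features. To resist outliers, robust matrix factorization (RMF) replaces the square loss by the $\ell_1$-loss \cite{lin}. Yao and Kwok \cite{yk} allow any concave loss. Their algorithm, RMFNL, minimizes a sequence of convex surrogates. Each surrogate is handled by accelerated proximal gradient (APG) on its dual, which has rate $O(1/T^2)$ and a cost per iteration linear in the number of observations. The limit points of RMFNL are critical points.

Two improvements suggest themselves. The first is to obtain a fast linear rate on the surrogate at the same cost per iteration. The second is to find a global minimizer. One may hope for both on the usual model of matrix completion, with Gaussian factors, random sampling and small noise. On this model, the least-squares analogue of the surrogate is well conditioned once there are polylogarithmically many observations per row \cite[Theorem~4.1]{cr}. The known hardness results do not apply to it, because they design the whole data matrix or the observation pattern.

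In this paper, we prove lower bounds inside this model. The factors and the pattern are drawn at random and never altered. The reduction chooses only the noise, which may be smaller than any fixed inverse polynomial. For every fixed rank $r\ge2$, every smooth, concave, strictly increasing loss (including $\ell_1$), sparse sampling and regularization $O(1/n)$, we obtain the following.
\begin{itemize}
\item Minimizing one surrogate to inverse-polynomial accuracy is as hard as solving an arbitrary polynomially bounded sparse linear program of almost the same size (Theorem~\ref{thm:lp}). The converse also holds, and at rank one the surrogate takes almost-linear time (Proposition~\ref{pr:upper}).
\item Minimizing the RMF objective to inverse-polynomial accuracy is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:np}).
\end{itemize}
Both are statements about optimization to an accuracy finer than the noise, and the noise depends on the factors and the pattern. They do not obstruct estimating the low-rank matrix.

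The difficulty is that the reduction controls no coefficient of the linear map in the surrogate, and cannot delete any observation. We build an accurate linear circuit out of the inaccurate parts that a random instance happens to contain. We then use the signs of the noise to neutralize all other observations.

\noindent{\bf Notation.}
$\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_*$ is the nuclear norm. The standard basis of $\R^r$ is $\ee_1,\dots,\ee_r$. We view the observed positions $\Omega$ as the edges of a bipartite graph on the rows and columns. Given $U,V\in\R^{n\times r}$, let $X=UV^\top$ and $x=(U,V)$, and let $x_a\in\R^r$ be the factor row at vertex $a$. For an increment $z=(\bar U,\bar V)$, put $X[z]=(U+\bar U)(V+\bar V)^\top$. On $\Omega$ we have $X[z]=X+Jz+p(z)$, where
\[
(Jz)_{ab}=\ip{z_a}{x_b}+\ip{x_a}{z_b},\qquad p(z)_{ab}=\ip{z_a}{z_b}.
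\]
A \emph{gauge} is an increment $(UG,-VG^\top)$ with $G\in\R^{r\times r}$. Gauges lie in the kernel of $J$. The constant in $O_r(\cdot)$ depends only on $r$, and ``w.h.p.'' means with probability $1-o(1)$.

\section{Related Work}

\subsection{Majorization Minimization for RMF}

For data $M$ and loss $\phi$, the objective studied in \cite{yk} is
\[
H(U',V')=\sum_{e\in\Omega}\phi\big(|M_e-(U'V'^\top)_e|\big)+\frac\lambda2\big(\|U'\|^2+\|V'\|^2\big).
\]
At the point $(U,V)$, let $\omega_e=\phi'(|M_e-X_e|)$, and let $\omega(a)$ be the sum of $\omega_e$ over the edges at $a$.\footnote{Corollary~3.2 of \cite{yk} prints $\phi'$ at the fitted value. We evaluate it at the residual, as the majorization requires.} Up to an additive constant, the RMFNL surrogate is
\begin{equation}\label{eq:F}
F(z)=\sum_{e\in\Omega}\omega_e|M_e-X_e-(Jz)_e|+\frac\lambda2\|x+z\|^2+\frac12\sum_a\omega(a)\|z_a\|^2 .
\end{equation}
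For the $\ell_1$-loss, this is the surrogate of \cite{lin}. Methods of this type need few outer iterations on sharp recovery problems \cite{char}, which makes the cost of one surrogate important.

\subsection{Hardness of Low-Rank Approximation}

Rank-one approximation is NP-hard with missing entries \cite{gg} and with the $\ell_1$-loss \cite{gv}. Matrix completion remains hard for incoherent matrices and with a relaxed output rank, when the observed positions are adversarial \cite{hmrw,ch}. These are the closest predecessors of Theorem~\ref{thm:np}. None of them covers Gaussian factors with random sampling.

\subsection{Sparse Linear Programming (LP)}

An \emph{LP of size $N$} consists of $A\in[-1,1]^{k\times q}$, with $N$ nonzeros and no zero row or column, and $\bb\in[-1,1]^k$. It is promised that $Aw=\bb$ for some $w\in[-1,1]^q$. An \emph{$\varepsilon$-solution} is a $w\in[-1,1]^q$ with $\|Aw-\bb\|_1\le\varepsilon$. By slack variables, scaling and bisection, this form covers every linear program with polynomially bounded coefficients and variables, up to inverse-polynomial errors in the objective and constraints. We know of no algorithm that finds $N^{-c}$-solutions in subquadratic time for every $c$, even for linear systems; see \cite{kelner} for recent progress.

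Kyng and Zhang \cite{kz} showed that several structured linear systems, including those of planar trusses, are as hard as general ones. Ding, Kyng and Zhang \cite{dkz} showed that two-commodity flow is as hard as general LP. These are the closest predecessors of Theorem~\ref{thm:lp}. Their reductions design the constraint matrix. Ours receives a random matrix $J$ and designs only the right-hand side.

\section{Proposed Construction}

\subsection{Use a Random Instance}

The following Assumptions are in force throughout.

\begin{assumption}\label{as:phi}
$\phi$ is concave, strictly increasing and $C^1$ on $[0,\infty)$, and $C^3$ near $0$. After shifting and rescaling the objective, $\phi(0)=0$ and $\phi'(0)=1$.
\end{assumption}

\begin{assumption}\label{as:model}
The rank $r$ is fixed, and $U,V\in\R^{n\times r}$ have i.i.d.\ standard normal entries. Each position is observed independently with probability $d/n$, where $C_0\log n\le d\le n^{o(1)}$ and $C_0=C_0(r)$ is large. Also, $0\le\lambda=O(1/n)$. Both $d$ and $\lambda$ are rational and efficiently computable from $n$.
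\end{assumption}

Assumption~\ref{as:phi} covers $\ell_1$ and all five losses in \cite{yk}. The synthetic experiments there also use Gaussian factors, $d=\Theta(\log n)$ and $\lambda=\Theta(1/n)$. Except in Theorem~\ref{thm:np}, time counts real arithmetic operations, random samples and evaluations of $\phi'$.

\begin{definition}\label{def:solve}
An algorithm minimizes $F$ (or $H$) \emph{to accuracy $\varepsilon$ at noise level $\sigma$} if the following holds for all large $n$, with probability at least $1/2$ over $(U,V,\Omega)$. For every $M$ with $\|M-X\|_\infty\le\sigma$, it returns a point whose value is within $\varepsilon$ of the infimum, with probability at least $1/2$ over its own coins.
\end{definition}

\subsection{Constructing the Data Matrix}

Let $r\ge2$. We fix constants
\[
1\gg\mu\gg\eta\gg\kappa\gg\beta\gg\epsilon_0\gg\gamma\gg1/C_0,
\]
each sufficiently small in terms of $r$ and those before it. A vertex $a$ is \emph{near} $y$ if $\|x_a-y\|\le\eta$. Let $\alpha_t=\ee_1+t\ee_2$ for $t=1,\dots,5$. Let $S_t$ (resp.\ $S_t'$) consist of the first $\lfloor\gamma n\rfloor$ rows (resp.\ columns) near $\alpha_t$. These vertices have \emph{type} $\alpha_t$, and together they form the \emph{workspace} $S$. All other vertices form the \emph{ground}. Note that $\|x_a\|\le6$ on $S$.

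Fix $r$ ground rows near $\ee_1,\dots,\ee_r$, and call $z$ \emph{normalized} if it vanishes on them. Every $z$ can be normalized by subtracting a gauge.

Fix $\delta>0$ and an LP of size $N\le n^{1-\delta}$. Stack $\hat A=[A;I;I]$ and $\hat\bb=[\bb;\mathbf1;-\mathbf1]$. The solutions of the LP are the zeros of
\[
f(w)=\|\hat Aw-\hat\bb\|_1-2q=\|Aw-\bb\|_1+2\sum_j(|w_j|-1)_+ .
\]
Let $\theta=n^{-20}$, $\tau=n^{-c_*}$ and $\zeta=\tau^2$, where $c_*$ is a large constant chosen last. We write $n^C$ for polynomial bounds whose exponent may change between occurrences but \emph{does not depend on $c_*$}.

\subsubsection{Building a Linear Circuit}

\begin{definition}
A \emph{wiring} orders $S$ and gives each $b\in S$ a set of $r$ neighbors, its \emph{parents}, which lie in the ground or earlier in $S$. The matrix of their vectors and its inverse must have norm $O_r(1)$. The edges from vertices to their parents are \emph{defining}. The wiring also names \emph{output} edges, which are non-defining edges from distinct vertices of $S$ to the ground. Edges inside the ground are \emph{ground} edges, and all remaining edges are \emph{spare}.
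\end{definition}

For a defining edge $e$, we call $(Jz)_e$ its \emph{defect}. Let $\dft(z)$ be the sum of the absolute defects. The following Proposition gives a wiring in which $q$ variables move at almost no cost, and the outputs report $\theta\hat A$ times these variables.

\begin{proposition}\label{pr:circuit}
W.h.p., in time $n^{1+o(1)}$, one can find a wiring with an output edge $o_i$ for each row of $\hat A$, and a linear map $z\mapsto\xi(z)\in\R^q$ of norm at most $6$, with the following properties. There are a matrix $\tilde A$ with $\|\tilde A-\hat A\|_\infty\le\zeta$ and a linear map $Z$ from $\R^q$ to increments supported on $S$ such that:
\begin{itemize}
\item[(a)] $\xi(Zw)=w$. If $\|w\|_\infty\le1$, then $\dft(Zw)\le\zeta$ and $\|(Zw)_a\|\le n^{15}$ for all $a$.
\item[(b)] If $z$ is supported on $S$, then $\sum_i|(Jz)_{o_i}-\theta(\tilde A\xi(z))_i|\le\dft(z)/8$.
\item[(c)] If $z$ is supported on $S$, then $\|z-Z\xi(z)\|\le n^C\dft(z)$.
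\end{itemize}
\end{proposition}

\subsubsection{Neutralizing the Other Observations}

Each vertex of $S$ has about $d$ spare edges, and these would lock the circuit. However, an edge with a comparatively large residual contributes only a linear term, whose sign we may choose. The next Proposition shows that these terms can be balanced. It also absorbs a linear term $\ell$, which will come from the regularizer.

\begin{proposition}\label{pr:stress}
W.h.p.\ the following holds. Take any wiring, any $\ell$ with $\|\ell\|\le1$ that is orthogonal to all gauges, and any prescribed signs on the edges inside $S$. Then there is $Y\in\R^\Omega$ with $J^\top Y=-\ell$ such that:
\begin{itemize}
\item[(a)] $Y_e=\pm1$ on spare edges, $Y_e=0$ on output edges, and $|Y_e|\le1/2$ elsewhere.
\item[(b)] On edges inside $S$, $Y_e$ has the prescribed sign and $|Y_e|\ge1/8$.
\end{itemize}
The values on the spare edges can be computed in time $O(|\Omega|)$.
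\end{proposition}

For a parameter $B\ge1$, define the data on $\Omega$ by
\begin{equation}\label{eq:M}
M=X+\tau R,\qquad
R_e=\begin{cases}-BY_e& e\text{ spare},\\ \theta\hat\bb_i& e=o_i,\\ 0&\text{otherwise}.\end{cases}
\end{equation}
Unobserved entries are left equal to those of $X$. For $s\in\R^\Omega$, let
\[
\Phi(s)=\sum_{e\text{ ground or defining}}(|s_e|-Y_es_e)+\sum_i|s_{o_i}-\theta\hat\bb_i|-2q\theta .
\]
On a spare edge, $|R_e-s_e|=|B+Y_es_e|$. Hence, for a constant $\Phi_0$,
\begin{equation}\label{eq:id}
\|R-s\|_1-\ip Ys\ \ge\ \Phi_0+\Phi(s),\qquad\text{with equality if }\|s\|_\infty\le B .
\end{equation}
Combining the two Propositions, we find that $\Phi$ encodes the LP.

\begin{corollary}\label{cor:enc}
(i) If $f(w)=0$, then $\Phi(JZw)\le2\zeta$.
(ii) If $z$ is normalized and $w=\xi(z)$, then
\[
f(w)+\|z-Zw\|\le n^C\big(\Phi(Jz)+\zeta\big).
\]
In particular, $\Phi(Jz)\ge-\zeta$ for every $z$.
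\end{corollary}

\subsection{Hardness of Optimizing the Surrogate}

At scale $\tau$, the weights in \eqref{eq:F} are almost $1$, and the quadratic terms are almost linear. Thus $F$ is governed by \eqref{eq:id}.

\begin{theorem}\label{thm:lp}
Suppose Assumptions~\ref{as:phi} and~\ref{as:model} hold with $r\ge2$. For all $c,\delta>0$ there are a constant $c'$ and a randomized reduction, running in time $n^{1+o(1)}$, with the following property. Given $(U,V,\Omega)$ and any fixed LP of size at most $n^{1-\delta}$, w.h.p.\ it
\begin{itemize}
\item[(i)] outputs the observed entries of a matrix $M$ with $\|M-UV^\top\|_\infty\le n^{-c}$; and
\item[(ii)] converts every $z$ with $F(z)\le\min F+n^{-c'}$ into an $n^{-c}$-solution of the LP.
\end{itemize}
\end{theorem}

The next Proposition gives the converse, and explains the restriction $r\ge2$.

\begin{proposition}\label{pr:upper}
Suppose Assumptions~\ref{as:phi} and~\ref{as:model} hold with $r\ge1$, and fix $c$. At noise level $1$, $F$ can be minimized to accuracy $n^{-c}$ by solving $O(\log n)$ polynomially bounded linear programs with $n^{1+o(1)}$ nonzeros to inverse-polynomial accuracy, plus $n^{1+o(1)}$ further operations. For $r=1$, the total time is $n^{1+o(1)}$.
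\end{proposition}

Let $a_{\rm LP}$ be the infimum of $a\ge1$ such that, for every $c$, an $N^{-c}$-solution of any LP can be found in randomized time $O(N^a)$. Let $a_r$ be the infimum of $a\ge1$ such that, for every $c$, $F$ can be minimized to accuracy $n^{-c}$ at noise level $1$ in time $O(n^a)$. Apply Theorem~\ref{thm:lp} with $n=\lceil N^{1/(1-\delta)}\rceil$ and let $\delta\to0$. LP solutions can be checked, so the success probability can be boosted by repetition. Together with Proposition~\ref{pr:upper}, this gives the following.

\begin{corollary}
Under Assumptions~\ref{as:phi} and~\ref{as:model}, $a_1=1$, and $a_r=a_{\rm LP}$ for every $r\ge2$.
\end{corollary}

For example, consider a rank-two solver with the iteration cost of APG and error $n^{O(1)}\exp(-T/n^{o(1)})$ after $T$ iterations. It would imply $a_{\rm LP}=1$.

\subsection{Hardness of Global Minimization}

To first order in $\tau$, the objective $H$ is also governed by \eqref{eq:id}, so it is almost flat on the solution set of the LP. Its second-order term contains $\ip Y{p(z)}$. The prescribed signs in Proposition~\ref{pr:stress} let us make this term concave in each LP variable, which forces the variables to $\pm1$. No curvature of $\phi$ is needed, so the result includes the $\ell_1$-loss.

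\begin{theorem}\label{thm:np}
Suppose Assumptions~\ref{as:phi} and~\ref{as:model} hold with $r\ge2$. For every $c>0$ there is a constant $c'$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm on rational data minimizes $H$ to accuracy $n^{-c'}$ at noise level $n^{-c}$.
\end{theorem}

\section{Conclusion}

We showed that Gaussian factors, sparse random sampling and tiny noise do not make high-accuracy RMF easy, if the noise is adversarial and $\lambda=O(1/n)$. From rank two on, one RMFNL surrogate has the time exponent of general sparse LP, and global minimization is NP-hard under randomized reductions. For the surrogate, the threshold on the rank is sharp unless $a_{\rm LP}=1$. Our results do not address independent random noise, constant relative accuracy, or global minimization at rank one.

\appendix

\section{Proofs}

Several ideas below are borrowed. Viewing $J$ as a rigidity matrix follows \cite{sc}, and $Y$ acts as a stress in the sense of \cite{cw}. Addition gadgets appear in \cite{kz,dkz}, and attenuating the later gates of a circuit is used in \cite{fghs}. Correcting imprecise components by a redundant expansion follows \cite{ddgv}. We also use sign-pattern counting for low-rank matrices \cite{saj}, embedding in expanders by disjoint paths \cite{kr}, and concave terms to force integrality \cite{sahni}.

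\subsection{Preliminaries}

\begin{lemma}\label{lem:good}
W.h.p.\ the following hold.
\begin{itemize}
\item[(G1)] The eigenvalues of $U^\top U$ and $V^\top V$ lie in $[n/2,2n]$. Every vertex $a$ has degree in $[d/2,2d]$, and $\sum_{b\sim a}\|x_b\|^2\le2rd$.
\item[(G2)] For every $y$ with $\|y\|\le30$, at least $\kappa n$ rows, $\kappa n$ columns, and $\kappa d$ neighbors of each vertex are near $y$.
\item[(G3)] Every set of $m\le\beta n$ vertices spans at most $2\beta dm$ edges.
\item[(G4)] For every $X'$ of rank at most $r$ and every $t\ge0$, if at least $\epsilon_0n^2$ entries satisfy $|X'_{ij}-X_{ij}|>t$, then at least $\epsilon_0dn/2$ of them are observed.
\item[(G5)] Every vertex has at most $10\gamma d$ neighbors in $S$.
\end{itemize}
\end{lemma}

\begin{proof}
(G1) and (G5) follow from Chernoff and Bernstein bounds and a union bound over the vertices. For (G2), apply the same bounds to the balls of radius $\eta/2$ around a finite $\eta/2$-net. Each of these balls has Gaussian measure at least $2\kappa$.

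A set in (G3) spans at most $\beta dm/4$ edges in expectation, so it fails with probability at most $2^{-2\beta dm}$. There are at most $(2n)^m$ such sets.

For (G4), we use Warren's theorem in the following form \cite{alon}: $K\ge k$ quadratic polynomials in $k$ variables have at most $(16eK/k)^k$ sign patterns. Apply it to the polynomials $\pm((U'V'^\top)_{ij}-X_{ij})-t$ in the variables $U',V',t$. Given $X$, only $\exp(O_r(n\log n))$ sets of entries arise. Each fails with probability at most $\exp(-\epsilon_0dn/8)$.
\end{proof}

We assume (G1)--(G5) from now on. The next Lemma shows that the observations determine the factors stably, even without the workspace.

\begin{lemma}\label{lem:sharp}
Let $S_0\in\{\emptyset,S\}$, and let $X'$ have rank at most $r$. Let $\mathcal E=\sum_e\min(1,|X'_e-X_e|)$, summed over the edges with no end in $S_0$. If $\mathcal E\le n$, then $X'=X[z]$ for some $z$ that vanishes on $r$ rows near $\ee_1,\dots,\ee_r$ and satisfies
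\[
\sum_{a\notin S_0}\min(1,\|z_a\|)\le C_1\mathcal E/d .
\]
The constant $C_1$ does not depend on $\gamma$.
\end{lemma}

\begin{proof}
Let $D=X'-X$ and $t=4\mathcal E/(\epsilon_0dn)=o(1)$. Call an entry \emph{bad} if $|D_{ij}|>t$. At most $\epsilon_0dn/4+20\gamma dn<\epsilon_0dn/2$ observed entries are bad. By (G4), fewer than $\epsilon_0n^2$ entries are bad in total.

For each $l$, choose uniformly a row and a column near $\ee_l$. Call the resulting sets $I$ and $I'$. The block $I\times I'$ contains a bad entry with probability at most $\epsilon_0/\kappa^2<1/2$. The chosen rows and columns contain at most $2\epsilon_0n/\kappa$ bad entries in expectation. So we may fix a choice with no bad entry in the block, and at most $4\epsilon_0n/\kappa\le\beta n$ in these rows and columns.

Since $X'_{II'}$ is close to the identity, $X'$ has a unique factorization $X[z]$ with $z_I=0$. For a row and a column $a,b$, in either order,
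\begin{equation}\label{eq:D}
\ip{z_a}{x_b+z_b}=D_{ab}-\ip{x_a}{z_b}.
\end{equation}
Call a column \emph{clean} if it has no bad entry in the rows $I$, and a row clean if it has none in the columns $I'$. Apply \eqref{eq:D} first to clean columns, with $b\in I$, and then to clean rows, with $b\in I'$. This gives $\|z_a\|=O_r(t(1+\|x_a\|))$ for clean $a$. Put $m_a=\min(1,\|z_a\|)$. By (G1), $\sum_{a\text{ clean}}m_a=O_r(nt)$.

Let $\mathcal B$ be the set of unclean vertices outside $S_0$, so that $|\mathcal B|\le\beta n$. By (G3), we can order $\mathcal B$ so that each vertex has at most $4\beta d$ later neighbors. For $a\in\mathcal B$, choose $\lfloor\kappa d/2\rfloor$ disjoint tuples $(b_1,\dots,b_r)$ of neighbors, with $b_l$ near $\ee_l$, avoiding $S_0$ and the later vertices of $\mathcal B$. Each tuple satisfies
\[
m_a\le O_r(1)\sum_l\Big(\min(1,|D_{ab_l}|)+(1+\|x_a\|)m_{b_l}\Big).
\]
Indeed, this is trivial if some $|D_{ab_l}|>1$ or some $\|z_{b_l}\|>1/(4r)$. Otherwise the vectors $x_{b_l}+z_{b_l}$ form a matrix within $1/2$ of the identity, and we use \eqref{eq:D}.

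Now average over the tuples and sum over $a$. A vertex $b\in\mathcal B$ is used only by its later neighbors. By (G1) and the Cauchy--Schwarz inequality, their weights $1+\|x_a\|$ sum to $O_r(\sqrt\beta\,d)$. For a clean $b$, the sum is $O_r(d)$. Therefore
\[
\sum_{a\in\mathcal B}m_a\le\frac{O_r(1)}\kappa\Big(\frac{\mathcal E}d+\sqrt\beta\sum_{b\in\mathcal B}m_b+nt\Big).
\]
As $\beta\ll\kappa$, the middle term can be absorbed on the left.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $E(z)=\sum_{e\text{ ground}}|(Jz)_e|$. For every $z$ there is a gauge $g$ with $\sum_{a\notin S}\|z_a-g_a\|\le C_1E(z)/d$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sharp} to $X[tz]$ with $S_0=S$, so that $\mathcal E=tE(z)+O(t^2)$. Let $t\downarrow0$ along a sequence on which the row set $I$ is constant. The factors given by the Lemma are $(U+t\bar U)P_t$ and $(V+t\bar V)P_t^{-\top}$, where $P_t=(U_I+t\bar U_I)^{-1}U_I$. Their increments, divided by $t$, tend to $z-(UG,-VG^\top)$ with $G=U_I^{-1}\bar U_I$.
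\end{proof}

We use three published results on graphs.
\begin{itemize}
\item[(R1)] Minimum-cost flow with $m$ arcs and polynomially bounded integer data can be solved w.h.p.\ in time $m^{1+o(1)}$ \cite{cklpps}.
\item[(R2)] A uniformly random lift of a fixed connected graph with more edges than vertices has edge expansion $\Omega(1)$ w.h.p.\ \cite{al}.
\item[(R3)] Take a graph with $n$ vertices, $m$ edges, constant conductance, and minimum degree above a certain $n^{o(1)}$ threshold. Any disjoint vertex pairs can be joined by edge-disjoint paths of length $n^{o(1)}$ in time $m^{1+o(1)}$ \cite[Theorem~1.1]{bhhs}.
\end{itemize}

\begin{lemma}\label{lem:route}
Let $\Gamma$ be a graph with at most $n^{1-\delta/2}$ vertices and maximum degree $3$. W.h.p., in time $n^{1+o(1)}$, one can find a subdivision of $\Gamma$ among the observed edges inside $S$. Each edge becomes a path of length $n^{o(1)}$, and in the subdivision the neighbors of each vertex have distinct types.
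\end{lemma}

\begin{proof}
Condition on $U,V$. Consider the pairs $(S_i,S'_j)$ with $i,j\le3$, with $i,j\in\{4,5\}$, and with $(i,j)=(4,1)$. They induce independent random bipartite graphs of expected degree at least $2\log n$, so w.h.p.\ each has a perfect matching \cite{er}. Find one by (R1), after randomly relabeling one side. By symmetry, the matchings are uniform and independent. In their union, the neighbors of each vertex have distinct types.

The first nine matchings form a random lift $\mathcal G$ of $K_{3,3}$, which is an expander by (R2). Replace each vertex by $n^{o(1)}$ copies and each edge by a complete bipartite graph. This preserves the nonzero eigenvalues of the random walk, so the conductance stays constant by Cheeger's inequality. Apply (R3) and project back. Thus there is $\Delta=n^{o(1)}$ such that any disjoint pairs in $\mathcal G$ can be joined by paths of at most $\Delta$ vertices, with each vertex on at most $\Delta$ paths.

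The next four matchings form the cycles of a uniform permutation of $S_4$. W.h.p.\ there are at most $\log^2n$ cycles. Let $K=\lceil\Delta^6\log^2n\rceil$. Cut out disjoint segments with $3K$ vertices of $S_4$ each, one segment for each vertex of $\Gamma$. The last matching gives each segment $3K$ \emph{ports} in $\mathcal G$. For each edge of $\Gamma$, pair $K$ unused ports of one end with $K$ of the other. Route all these pairs in $\mathcal G$.

Each path meets at most $\Delta^2$ paths, counting itself. Give the paths independent uniform priorities, and keep a path if it has the highest priority among those it meets. Each path is kept with probability at least $\Delta^{-2}$. Among the $K$ paths of one edge, at least $K/\Delta^4$ have pairwise disjoint sets of competitors, and these are kept independently. So the edge keeps no path with probability at most $\exp(-\log^2n)$.

The kept paths are vertex-disjoint. Select one for each edge of $\Gamma$, and attach it to its two segments. Trimming each segment to the part between its at most three attachment points gives the subdivision.
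\end{proof}

\subsection{Proposition~\ref{pr:circuit}}

\begin{proof}
\textbf{Layout.}
Let $L=O(\log n)$ be large enough in terms of $c_*$. Form the following acyclic digraph.
\begin{itemize}
\item Each variable $j$ has a source, and an arc (the \emph{lever}) from it to the root of a balanced binary out-tree.
\item Each row $i$ of $\hat A$ has a balanced binary in-tree, and an arc (the \emph{damper}) from its root to a sink.
\item Each nonzero $\hat A_{ij}$ has $L$ arcs (the \emph{links}) from leaves of out-tree $j$ to leaves of in-tree $i$. Each leaf carries one link.
\end{itemize}
Subdivide every arc $L$ times. The result has $O(NL^2)$ vertices, and we embed it by Lemma~\ref{lem:route}. Each original arc becomes a directed path with at least $L$ interior vertices, which we call a \emph{wire}.

\textbf{Parents.}
The parents of $b\in S$ are its in-neighbors together with some ground neighbors, called \emph{anchors}. Anchors near any point of norm at most $30$ exist by (G2) and (G5). Every $b$ has anchors near $\ee_3,\dots,\ee_r$. Write $\alpha(a)$ for the type of $a$. The remaining anchors are as follows.
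\begin{itemize}
\item With no in-neighbor (a source or an unused vertex): near $\ee_1$ and $\ee_2$.
\item With two in-neighbors: none.
\item With one in-neighbor $a$ and one out-neighbor $b'$: near $\alpha(b')+t\alpha(a)$, for a $t$ with $1/4\le|t|\le4$ chosen below.
\item With one in-neighbor and zero or two out-neighbors: near $\ee_2$.
\end{itemize}
In each case, the ideal parent vectors are bounded and have determinant of modulus at least $1$. So this is a wiring. The sink of row $i$, with in-neighbor $a$, gets an output edge $o_i$ to a ground vertex near $\mu\alpha(a)$.

\textbf{Signals.}
Let $z$ be supported on $S$. The \emph{signal} on an arc or output edge $b\to b'$ is $\xi_{bb'}=\ip{z_b}{x_{b'}}$. On an output edge, it equals $(Jz)_{o_i}$. Expand $x_{b'}=\sum_a\chi_ax_a$ over the parents $a$ of $b$. With $\xi_{ab}=0$ for anchors, we have
\begin{equation}\label{eq:rec}
\ip{z_b}{x_a}=(Jz)_{ab}-\xi_{ab},\qquad
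\xi_{bb'}=\sum_a\chi_a\big((Jz)_{ab}-\xi_{ab}\big).
\end{equation}
Thus the defects can be prescribed freely, and they determine $z$. All $\chi_a$ are $O_r(1)$, and at a sink they are $O_r(\mu)$.

Call $-\chi_a$ the \emph{gain} from the in-neighbor $a$ to $b'$. Since the types around $b$ are distinct and $\eta\ll\mu$, the gain is within $10\%$ of the following ideal value. It is $t$ at a vertex with one in-arc and one out-arc, $-1$ at a fork, and $-\mu$ at a sink. At a vertex with two in-arcs, it has modulus in $[1/4,4]$.

\textbf{Tuning.}
A wire with $m$ interior vertices can be \emph{tuned} to any $\sigma$ with $2^{-L}\le|\sigma|\le2^L$. At its $k$th interior vertex, choose $t$ to be $\operatorname{sign}(\sigma)|\sigma|^{k/m}$ divided by the product of the actual gains so far. By induction, $1/4\le|t|\le4$, and each partial product is within $10\%$ of its target. So the wire has gain within $10\%$ of $\sigma$. Moreover, each of its subpaths has a gain of modulus between $0.8\min(1,|\sigma|)$ and $1.25\max(1,|\sigma|)$.

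Tune the tree wires to $1$, and take $t=1$ at the leaves. Each tree level then contributes a factor of modulus in $[1/5,5]$, so every path in a tree has a gain of modulus in $[n^{-3},n^3]$. Tune the levers to $n/\zeta$ and the dampers to $\theta$. Let $\xi(z)_j$ be the signal on the last arc of lever $j$.

Each link for $\hat A_{ij}$ lies on one path from that arc to $o_i$. The gains on this path outside the link have a known product $\theta\pi$, with $n^{-7}\le|\pi|\le n^7$. Treat the $L$ links in turn, starting with the remainder $\rho=\hat A_{ij}$. Tune the link to $\pm\max(|\rho|,\zeta/2)/\pi$, where $\pm$ is the sign of $\rho$ (either sign if $\rho=0$). Then subtract $\pi$ times its actual gain from $\rho$. The new remainder has modulus at most $\max(|\rho|/10,\,0.55\zeta)$. Hence the total gain from variable $j$ to $o_i$ is $\theta\tilde A_{ij}$, with $|\tilde A_{ij}-\hat A_{ij}|\le\zeta$. All these choices take $n^{1+o(1)}$ time.

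\textbf{Part (a).}
Let the $j$th column of $Z$ have a single nonzero defect, on the edge from source $j$ to its anchor near $\ee_1$. Scale it so that $\xi_j=1$. This defect is $O(\zeta/n)$, which gives the bound on $\dft(Zw)$. Signals in the levers are $O(1)$. Every later signal is a sum over at most $n$ paths, each of gain $O(n^{3+7+3})$. So $\|(Zw)_a\|\le n^{15}$ by \eqref{eq:rec}.

\textbf{Part (b).}
Unroll \eqref{eq:rec} back to the last arcs of the levers. This writes $(Jz)_{o_i}-\theta(\tilde A\xi(z))_i$ as a linear combination of the defects after those arcs. For a defect before the dampers, the absolute coefficients, summed over all outputs, are $O(n^{14}\theta)$. For a defect at an interior vertex of a damper or at a sink, they are $O_r(\mu)$. Both are at most $1/8$.

\textbf{Part (c).}
Let $z'=z-Z\xi(z)$. Then $\xi(z')=0$, and $z'$ has the same defects as $z$, except on the $q$ source edges used in part (a). Run \eqref{eq:rec} forward from the last arcs of the levers. This bounds $z'$ at all later vertices by $n^C\dft(z)$. Unused vertices are bounded directly by their own defects.

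Inside a lever, run \eqref{eq:rec} backward. The reciprocal gains of its subpaths are at most $1.25$, so its signals are $O(\dft(z))$. This bounds $z'$ at its interior vertices. At the source, $z'$ is determined by the outgoing signal and the defects at the anchors near $\ee_2,\dots,\ee_r$, through a well-conditioned system. None of these bounds depends on $\zeta$.
\end{proof}

\subsection{Proposition~\ref{pr:stress}}

\begin{proof}
We need $\ell_b+\sum_{a\sim b}Y_{ab}x_a=0$ at each vertex $b$. Set $Y=0$ on the outputs, and give the spare edges inside $S$ their prescribed signs. Process $S$ in reverse order. When $b$ is reached, only its own defining edges and its spare edges to the ground are unassigned. Give the defining edges provisional values $\pm1/4$, respecting any prescribed signs. By (G5), the current sum $v$ at $b$ has norm at most $60\gamma d+O(1)$.

Reserve $k_0=\lfloor\kappa d/2\rfloor$ disjoint $r$-tuples of spare edges, leading to ground vertices near $\mu\ee_1,\dots,\mu\ee_r$. Sign the other unassigned spare edges one at a time, so that each new term has a nonpositive inner product with $v$. By (G1), this increases $\|v\|^2$ by at most $2rd$. As $\gamma\ll\kappa\mu$, we still have $\|v\|_\infty\le k_0\mu/2$.

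Now use the reserved tuples in turn, signing the $l$th edge opposite to $v_l$. As $r\eta\le\mu/2$, each tuple replaces $|v_l|$ by at most $\max(|v_l|-\mu/2,\,3\mu/2)$. At the end, $\|v\|_\infty\le3\mu/2$. Cancel $v$ exactly by changing the $r$ provisional values. Each changes by $O_r(\mu)\le1/8$, so it keeps its sign and has modulus in $[1/8,3/8]$. The whole sweep takes $O(|\Omega|)$ time.

It remains to assign the ground edges. With $Y=0$ on them, the vector $\ell'=\ell+J^\top Y$ vanishes on $S$ and is orthogonal to all gauges. Also, $\|\ell'_a\|\le1+60\gamma d$. By Lemma~\ref{lem:lin}, for every $z$,
\[
|\ip{\ell'}z|\le(1+60\gamma d)\,C_1E(z)/d\le E(z)/2 .
\]
By the Hahn--Banach theorem, $-\ip{\ell'}z=\sum_{e\text{ ground}}Y_e(Jz)_e$ for some values $|Y_e|\le1/2$.
\end{proof}

\subsection{Corollary~\ref{cor:enc}}

\begin{proof}
Let $\tilde f(w)=\|\tilde Aw-\hat\bb\|_1-2q$. As $\|w\|_1\le q+f(w)/2$,
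\[
|\tilde f(w)-f(w)|\le\zeta n\|w\|_1\le\zeta n^2+f(w)/2 .
\]
For (i), Proposition~\ref{pr:circuit} gives $\Phi(JZw)\le\frac32\zeta+\frac18\zeta+\theta\zeta n^2\le2\zeta$.

For (ii), let $E=E(z)$, take $g$ from Lemma~\ref{lem:lin}, and let $z^\circ$ be the restriction of $z-g$ to $S$. By (G5), on the edges that meet $S$, the vectors $Jz$ and $Jz^\circ$ differ in $\ell_1$-norm by at most $60\gamma d\cdot C_1E/d\le E/8$. Let $w^\circ=\xi(z^\circ)$. Using $|Y_e|\le1/2$ and Proposition~\ref{pr:circuit}(b),
\[
\Phi(Jz)\ge\tfrac38E+\tfrac38\dft(z^\circ)+\theta\tilde f(w^\circ)
\ge\tfrac38E+\tfrac38\dft(z^\circ)+\tfrac\theta2f(w^\circ)-\zeta .
\]
With Proposition~\ref{pr:circuit}(c), this bounds $E+f(w^\circ)+\|z^\circ-Zw^\circ\|$ by $n^C(\Phi(Jz)+\zeta)$.

As $z$ is normalized, $g$ is $O(E)$ on $r$ rows near $\ee_1,\dots,\ee_r$. Hence $\|g\|=O(\sqrt nE)$ and $\|z-z^\circ\|\le nE$. Since $f$, $\xi$ and $Z$ are $n^C$-Lipschitz, the bound passes from $z^\circ$ to $z$.
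\end{proof}

\subsection{Theorem~\ref{thm:lp}}

\begin{proof}
Let $Q(z)=\frac\lambda2\|x+z\|^2+\frac12\sum_a\deg(a)\|z_a\|^2$. Let $g$ minimize $Q$ over the $r^2$-dimensional space of gauges, and put $\ell=\nabla Q(g)$. Then $\ell$ is orthogonal to all gauges. From $Q(g)\le Q(0)$ we get $\|g\|\le4\lambda\|x\|/d$, and so $\|\ell\|=O(\lambda\|x\|)=O(n^{-1/2})$.

Define $M$ by \eqref{eq:M}, with this $\ell$, arbitrary prescribed signs and $B=n^{16}$. Since $Jg=0$ and $J^\top Y=-\ell$,
\[
F(g+\tau z)=\text{const}+\tau\big(\|R-Jz\|_1-\ip Y{Jz}\big)+\rho(z),
\]
where
\[
\rho(z)=\frac{\tau^2}2\sum_a(\lambda+\omega(a))\|z_a\|^2
+\tau\sum_e(\omega_e-1)|R_e-(Jz)_e|
+\tau\sum_a(\omega(a)-\deg a)\ip{g_a}{z_a}.
\]
We have $|\omega_e-1|=O(\tau B)$. So the first term lies between $\tau^2\|z\|^2$ and $\tau^2n\|z\|^2$, and the other two have modulus at most $\tau^2n^C(1+\|z\|)$. Hence $\rho(z)\ge-\tau^2n^C$ for all $z$.

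Let $w^*$ solve the LP. Then $\rho(Zw^*)\le\tau^2n^C$. By (G1) and Proposition~\ref{pr:circuit}(a), $\|JZw^*\|_\infty\le B$, so \eqref{eq:id} is an equality there. Now suppose $F(g+\tau z)\le\min F+\tau^2$. Comparing with $g+\tau Zw^*$ and using Corollary~\ref{cor:enc}(i) gives
\[
\Phi(Jz)\le2\zeta+\tau n^C .
\]
Normalize $z$, which leaves $Jz$ unchanged, and put $w=\xi(z)$. By Corollary~\ref{cor:enc}(ii), $f(w)\le\tau n^C$. Clipping $w$ to $[-1,1]^q$ gives a point with residual at most $nf(w)$.

Choose $c_*$ so large that this residual and $\|M-X\|_\infty\le\tau B$ are at most $n^{-c}$, and take $c'=2c_*$.
\end{proof}

\subsection{Proposition~\ref{pr:upper}}

\begin{proof}
We apply standard iterative refinement to the dual. We need only (G1), which also holds for $r=1$. The weights lie in $[\phi'(1),1]$, and $\phi'(1)>0$. Put $k_a=\lambda+\omega(a)$ and $z_a(y)=((J^\top y)_a-\lambda x_a)/k_a$. The dual of \eqref{eq:F} is to minimize
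\[
\mathcal D(y)=\frac12\sum_ak_a\|z_a(y)\|^2-\ip{M-X}y\quad\text{subject to }|y_e|\le\omega_e .
\]
If $y^*$ is optimal, then $z(y^*)$ minimizes $F$, and $\mathcal D(y)-\mathcal D(y^*)\ge\frac12\sum_ak_a\|z_a(y)-z_a(y^*)\|^2$ for feasible $y$. So an inverse-polynomial dual gap suffices.

Let $\epsilon_1$ be a small inverse polynomial. Let $\psi$ interpolate $t^2$ linearly at $0$ and $\pm2^j\epsilon_1$, $j\ge0$. Then $t^2\le\psi(t)\le2t^2+\epsilon_1^2$, and $O(\log n)$ pieces cover the relevant range. Given a feasible $y$, minimize
\[
\ip{\nabla\mathcal D(y)}v+\sum_{a,l}\frac{\psi\big((J^\top v)_{a,l}\big)}{2k_a}\quad\text{subject to }|y_e+v_e|\le\omega_e .
\]
This is a linear program with $n^{1+o(1)}$ nonzeros. Its objective is at least $\mathcal D(y+v)-\mathcal D(y)$. At $v=(y^*-y)/2$, it is at most $\frac12(\mathcal D(y^*)-\mathcal D(y))+O(n\epsilon_1^2)$. So each round halves the gap, up to an arbitrarily small inverse polynomial. This remains true if we solve the program approximately and clip $y+v$ to the box. Starting from $y=0$, $O(\log n)$ rounds suffice.

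Let $r=1$. W.h.p.\ all $|x_a|$ lie in $[n^{-2},n]$. Regard $v_{ab}x_ax_b$ as a flow from row $a$ to column $b$. Its excess at a vertex $a$ is $\pm x_a(J^\top v)_a$. Return the excesses through a new vertex, with one parallel arc for each piece of $\psi$. The program is then a minimum-cost circulation. Rounding costs and capacities toward zero on a fine inverse-polynomial grid changes its value negligibly, by cycle decomposition. Now apply (R1).
\end{proof}

\subsection{Theorem~\ref{thm:np}}

\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite{schaefer}. Let $A$ be the clause--variable incidence matrix of a satisfiable formula, and let $\bb=-\mathbf1$. Satisfying assignments are the $w\in\{\pm1\}^q$ with $Aw=\bb$. Take $n\ge N^{10}$, polynomial in $N$, and put $\Lambda=n^{30}$. We show that any point with $H\le\inf H+\tau^2$ yields a satisfying assignment.

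\textbf{Step 1: adding probes.}
In the layout of Proposition~\ref{pr:circuit}, give each out-tree $\lceil n^{1/5}\rceil$ extra leaves. Each carries a wire to a dead end, which has no output edge. The interior of such a wire, together with its end, is a \emph{probe}. A probe has $n^{o(1)}$ vertices, so it is adjacent in $\Omega$ to $n^{o(1)}$ other probes. As $q\le n^{1/10}$, we can greedily choose one \emph{active} probe $\mathcal P_j$ for each variable, with no edge between two active probes.

Let $z^j$ be the $j$th column of $Z$. Tune the inactive probes to $1$. Tune $\mathcal P_j$ so that the signal of $z^j$ on its last arc $a\to b$ is within $10\%$ of $\Lambda$. The vector $z^j_a$ is orthogonal to vectors near $\ee_3,\dots,\ee_r$. So, for some $l\in\{1,2\}$, its $l$th coordinate has modulus at least $\|z^j_a\|/2$. Give $b$ its anchors near the $\ee_{l'}$ with $l'\ne l$. The ideal determinant at $b$ is still at least $1$ in modulus. The other coordinates of $z^j_b$ are then at most $\eta\|z^j_b\|$ in modulus. Also, $|\ip{z^j_a}{x_b}|=|\ip{z^j_b}{x_a}|\ge0.9\Lambda$. Hence
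\begin{equation}\label{eq:big}
|\ip{z^j_a}{z^j_b}|\ge\tfrac14\|z^j_a\|\,\|z^j_b\|\ge\Lambda^2/200 .
\end{equation}

Nothing lies downstream of a probe, and its gains are at most $n^C$. So Proposition~\ref{pr:circuit} and Corollary~\ref{cor:enc} still hold, except that the bound $n^{15}$ becomes $O(\Lambda)$ on the active probes. On each edge $e$ inside $\mathcal P_j$, prescribe the sign of $Y_e$ so that $Y_e\,p(z^j)_e\le0$.

\textbf{Step 2: expanding the objective.}
Let $h(X')=\sum_{e\in\Omega}\phi(|M_e-X'_e|)+\lambda\|X'\|_*$ on matrices of rank at most $r$. We have $H(U',V')\ge h(U'V'^\top)$, with equality for balanced factors. So $\inf H=\inf h$, and it suffices to study near-minimizers of $h$.

Let $\Pi$ be the rank-$r$ polar factor of $X$, and let $(UP,VP^{-\top})$ be balanced. By (G1), $P$ and $P^{-1}$ have norm $O(1)$. We have
\[
\ip\Pi{X[z]}\le\|X[z]\|_*\le\tfrac12\|(U+\bar U)P\|^2+\tfrac12\|(V+\bar V)P^{-\top}\|^2 .
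\]
The two bounds are quadratics with Hessians of norm $O(1)$, and they touch at $z=0$. Therefore
\begin{equation}\label{eq:nuc}
\lambda\|X[z]\|_*=\lambda\|X\|_*+\ip\ell z+O(\lambda\|z\|^2),\qquad \ell=\lambda(\Pi V,\Pi^\top U).
\end{equation}
This $\ell$ is orthogonal to all gauges, and $\|\ell\|=O(n^{-1/2})$. Define $M$ by \eqref{eq:M}, with this $\ell$ and $B=d\Lambda$.

Let $\|z\|\le n^C$ and $s=Jz+\tau p(z)$, so that $M-X[\tau z]=\tau(R-s)$ on $\Omega$. Note that $\ip\ell z=-\ip Ys+\tau\ip Y{p(z)}$. Expand $\phi$ to second order, and use \eqref{eq:id} and \eqref{eq:nuc}. For a constant $h_0$, we get
\begin{equation}\label{eq:exp}
h(X[\tau z])\ge h_0+\tau\Phi(s)+\tau^2\big(\mathcal Q(z)-\phi''(0)\ip R{Jz}\big)+O(\lambda\tau^2\|z\|^2+\tau^3n^C),
\end{equation}
with equality if $\|s\|_\infty\le B$. Here $\mathcal Q(z)=\ip Y{p(z)}+\frac12\phi''(0)\|Jz\|^2$. By (G1), this quadratic form has norm $O(d)$.

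\textbf{Step 3: the objective near the circuit states.}
Let $\|w\|_\infty\le2$. Then $\|Zw\|\le n^{1/20+o(1)}\Lambda$, so $\lambda\|Zw\|^2=o(\Lambda^2)$. Also, $\|JZw\|_\infty=O(\sqrt d\,\Lambda)\le B/2$.

Let $\hat z^j$ be the restriction of $z^j$ to $\mathcal P_j$, and put $c_j=-\mathcal Q(\hat z^j)$. The prescribed signs, \eqref{eq:big} and $\phi''(0)\le0$ give $c_j\ge\Lambda^2/1600$. No edge meets two active probes, so $\mathcal Q$ has no cross terms between them. As $\|Zw-\sum_jw_j\hat z^j\|\le n^{16}$,
\[
\mathcal Q(Zw)=-\sum_jc_jw_j^2+o(\Lambda^2).
\]
Next, $JZw$ vanishes on the ground edges and has $\ell_1$-norm at most $2\zeta$ on the defining edges. So \eqref{eq:M} and $J^\top Y=-\ell$ give
\[
\ip R{JZw}=B\ip\ell{Zw}+O(B\zeta+1)=o(\Lambda^2).
\]

Finally, let $u(w)$ be the increment supported on the active probes whose defect is $p(Zw)_e$ on each defining edge $e$ of their vertices. By Proposition~\ref{pr:circuit}(c), $\|u(w)\|\le n^C$. All other non-spare edges avoid the active probes. So on the non-spare edges, $p(Zw)-Ju(w)$ has $\ell_1$-norm at most $n^{32}=o(\Lambda^2)$. The function $\Phi$ depends only on these edges, and is $2$-Lipschitz in the $\ell_1$-norm.

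Substituting into \eqref{eq:exp}, whenever $\|z-Zw\|\le\tau n^C$ we have
\begin{equation}\label{eq:key}
h(X[\tau z])=h_0+\tau\,\Phi\big(J(z+\tau u(w))\big)-\tau^2\Big(\sum_jc_jw_j^2+o(\Lambda^2)\Big).
\end{equation}
Take a satisfying assignment $w^*$ and $z=Zw^*-\tau u(w^*)$. By Corollary~\ref{cor:enc}(i),
\begin{equation}\label{eq:inf}
\inf h\le h_0-\tau^2\Big(\sum_jc_j-o(\Lambda^2)\Big).
\end{equation}

\textbf{Step 4: decoding.}
Let $X'$ have rank at most $r$, with $h(X')\le\inf h+\tau^2$. Define $\mathcal E$ as in Lemma~\ref{lem:sharp}, with $S_0=\emptyset$. The loss is subadditive, and $\phi(1)\min(1,t)\le\phi(t)\le t$. So comparison with $h(X)$ gives
\[
\phi(1)\,\mathcal E\le2\tau\|R\|_1+\tau^2+\lambda\big(\|X\|_*-\|X'\|_*\big).
\]
As $\lambda\|X\|_*=O(1)$, we have $\mathcal E=O(1)$. Lemma~\ref{lem:sharp} then gives $X'=X[\tau z]$ with $\tau\|z\|\le C_1\mathcal E/d<1$. By \eqref{eq:nuc}, the last term above is $o(\mathcal E)$. Hence $\mathcal E\le\tau n^C$ and $\|z\|\le n^C$.

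Change the factorization so that $z$ is normalized. This multiplies the factors by matrices $I+O(\tau\|z\|)$, so we still have $\|z\|\le n^C$. The normalized $z$ is unique, and is computed from $X'$ by linear algebra.

By \eqref{eq:exp} and \eqref{eq:inf}, $\Phi(Jz)\le\tau n^C$. Let $w=\xi(z)$. Corollary~\ref{cor:enc}(ii) gives $f(w)+\|z-Zw\|\le\tau n^C$. In particular, $|w_j|\le1+\tau n^C$, and \eqref{eq:key} applies. Compare it with \eqref{eq:inf}, using $\Phi(J\,\cdot)\ge-\zeta$:
\[
\sum_jc_j(1-w_j^2)\le o(\Lambda^2).
\]
Every term is at least $-\tau n^C$, and $c_j\ge\Lambda^2/1600$. So all $|w_j|$ are $1+o(1)$, uniformly in $j$. Each row of $A$ has three ones, and $\|Aw-\bb\|_1=o(1)$. Therefore $\operatorname{sign}(w)$ satisfies the formula.

\textbf{Step 5: finite precision.}
Let $c$ be an integer, without loss of generality. Run the construction with $U,V$ rounded to multiples of $n^{-c-2}$. The rounded entries can be sampled in polynomial time with negligible statistical error, and the proof of Lemma~\ref{lem:good} applies to them. W.h.p., rounding changes each entry of $UV^\top$ by $o(n^{-c})$.

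Replace $\Pi$ by a rational matrix within $\tau^2$ of it. Then $\ell$ is still orthogonal to all gauges, and the error is absorbed in \eqref{eq:exp}. Tuning needs its targets only to a small constant relative accuracy. All other steps are rational computations of polynomial bit size.

Take $c_*$ so large that $\tau B=o(n^{-c})$ and all terms $\tau n^C$ above are $o(1)$, and put $c'=2c_*$. An algorithm as in the Theorem then finds a satisfying assignment with probability at least $1/4-o(1)$. Assignments can be checked, so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
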